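# A Short Proof of the Distortion Bounds for Kernel Embeddings of Transition Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the kernel mean embedding preserves the transition manifold of a metastable system and distorts its distances by a controlled amount. Bittracher, Klus, Hamzi, Koltai and Schütte obtained this result from Mercer's theorem, a completeness theorem for the Mercer eigenfunctions, and four lemmas. We replace these by one pointwise inequality, one orthogonality relation and the Cauchy–Schwarz inequality. The hypotheses are weaker and nothing is lost in the constants. Two examples show that a fraction in the original contraction bound must be inverted, and that injectivity alone does not preserve the topology of the manifold.

## 1 Introduction

Stochastic systems with widely separated time scales can often be described by a few slow variables. The *transition manifold approach* [2] finds such variables geometrically. At a suitable lag time, the transition densities lie near a low-dimensional manifold $\mathbb M$ of functions, and coordinates on $\mathbb M$ serve as reaction coordinates.

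To learn these coordinates from data, Bittracher, Klus, Hamzi, Koltai and Schütte [1] map $\mathbb M$ into a reproducing kernel Hilbert space (RKHS). Their main result has three parts. The image is a manifold around which the embedded densities cluster (Corollary 3.9). Distances expand by a bounded factor (inequality (18)). Distances above a threshold contract by a bounded factor (inequality (28)). All such numbers refer to the arXiv version of [1].

Their proof expands the kernel in its Mercer series and uses the eigenfunctions as bases of both $L^2$ and the RKHS. It then reaches the weighted norm of the dynamics through $L^1$, first for single densities and then for differences. We show that the series, the bases and the intermediate norm estimates can all be omitted. We keep two ideas from [1]: cutting off the kernel spectrum, and integrating the metastable decomposition against the invariant density.

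We know of no other proof of these bounds. The metric properties of mean embeddings in general are treated in [3]. Vayer and Gribonval [4] prove related Hölder bounds for smooth densities, and Alberti, Arroyo and Santacesaria [5] study the stable inversion of injective maps on compact subsets of manifolds. Both work under hypotheses different from those of [1].

This note contributes the following:

1. A direct proof of all three parts of the result.
2. Two corrections to its statement, with examples showing that they are necessary.
3. A qualitative version without the regularity assumption of [1].

Section 2 fixes the setting, and Section 3 contains the theorem and its complete proof. The examples are in Section 4, and Section 5 concludes. The appendix concerns item 3 only.

## 2 Transition manifolds and their kernel embeddings

### 2.1 Reducible systems

Consider a Markov process on a compact set $\mathbb X\subset\mathbb R^n$ of Lebesgue measure $|\mathbb X|$, with jointly measurable transition densities $p_x^t(y)$ and a positive, bounded invariant density $\rho$. Fix a lag time $\tau>0$ and write $p_x=p_x^\tau$. Invariance means that

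$$
\rho(y)=\int\rho(z)\,p_z(y)\,dz\quad\text{for almost every }y. \tag{1}
$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\mathbb X)$. Distances between densities are measured in $L^2_{1/\rho}$, where $\|f\|_{1/\rho}^2=\int f^2/\rho$.

**Definition 2.1** ([1, 2]). Let $\widetilde{\mathbb M}=\{p_x\mid x\in\mathbb X\}\subset L^2_{1/\rho}$. The process is *$(\varepsilon,r)$-reducible* with *transition manifold* $\mathbb M$ if $\mathbb M\subset\widetilde{\mathbb M}$ is an $r$-dimensional manifold and every $p_x$ lies within distance $\varepsilon$ of a point of $\mathbb M$.

### 2.2 Kernel mean embedding

Let $k$ be a continuous, symmetric, positive definite kernel on $\mathbb X$ with RKHS $\mathbb H$. The *kernel mean embedding* is

$$
\mu(f)=\int k(x,\cdot)f(x)\,dx\in\mathbb H .
$$

The kernel is *characteristic* if $\mu$ is injective on probability densities.

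The same integral defines a compact, self-adjoint, positive semidefinite operator $\mathcal T$ on $L^2$. Since $\langle k(x,\cdot),k(y,\cdot)\rangle_{\mathbb H}=k(x,y)$,

$$
\langle\mu(f),\mu(g)\rangle_{\mathbb H}=\langle\mathcal Tf,g\rangle\qquad\text{for } f,g\in L^2. \tag{2}
$$

Let $\|\mathcal T\|=\lambda_0\ge\dots\ge\lambda_m>0$ be the leading eigenvalues of $\mathcal T$, with orthonormal eigenfunctions $\varphi_0,\dots,\varphi_m$. Let $\Pi$ be the orthogonal projection of $L^2$ onto their span.

### 2.3 Regularity and dynamical requirements

The contraction bound of [1] rests on two assumptions.

**(R)** There is a constant $c^*$ such that $\|p-q\|_2^2\le c^*\,\|\Pi(p-q)\|_2^2$ for all $p,q\in\mathbb M$.

**(D)** There are measurable functions $0\le c_i\le1$ and $p_{A_i}\ge0$, $i=1,\dots,d$, and a function $\delta$ with $0<\delta\le\delta^*<1$, such that

$$
\big(1-\delta(x,y)\big)\,p_x(y)=\sum_{i=1}^d c_i(x)\,p_{A_i}(y)\qquad\text{for all }x,y\in\mathbb X .
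$$

Moreover, the masses $b_i=\int\rho\,c_i$ satisfy $b:=\min_i b_i>0$.

Assumption (R) is [1, (20)] at the index $i_{\max}=m$, because the factor $c(h,m)$ defined there equals $\|h\|_2^2/\|\Pi h\|_2^2$. Assumption (D) is [1, (23)]. In it, $c_i(x)$ is the probability of falling quickly from $x$ into the metastable set $A_i$, and $p_{A_i}$ is the transition density out of that set.

## 3 Condition of the kernel embedding

### 3.1 Distortion bounds

**Theorem 3.1.** *Let the process be $(\varepsilon,r)$-reducible with transition manifold $\mathbb M$, and put $E=\sqrt{\lambda_0}\,\|\sqrt\rho\|_\infty$.*

*(i) Expansion and clustering. For all $p,q\in L^2_{1/\rho}$ and $x\in\mathbb X$,*

$$
\|\mu(p)-\mu(q)\|_{\mathbb H}\le E\,\|p-q\|_{1/\rho},
\qquad
\inf_{g\in\mu(\mathbb M)}\|g-\mu(p_x)\|_{\mathbb H}\le E\varepsilon .
$$

*(ii) Contraction. Under (R) and (D), all distinct $p,q\in\mathbb M$ satisfy*

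$$
\|p-q\|_{1/\rho}^2<K\,\|\mu(p)-\mu(q)\|_{\mathbb H},
\qquad
K=\frac{|\mathbb X|^{1/2}}{(1-\delta^*)\,b}\sqrt{\frac{c^*}{\lambda_m}} .
$$

*In particular, $\|p-q\|_{1/\rho}<(K/C)\,\|\mu(p)-\mu(q)\|_{\mathbb H}$ whenever $\|p-q\|_{1/\rho}\ge C>0$.*

*(iii) Manifold structure. If $k$ is characteristic, then $\mu\colon\mathbb M\to\mu(\mathbb M)$ is a continuous bijection, and the charts of $\mathbb M$ make $\mu(\mathbb M)$ an $r$-dimensional manifold. If in addition $\mathbb M$ is compact, or if (R) and (D) hold, this map is a homeomorphism for the norm topology of $\mathbb H$.*

*Proof.* Put $h=p-q$.

(i) By (2),

$$
\|\mu(h)\|_{\mathbb H}^2=\langle\mathcal Th,h\rangle\le\lambda_0\|h\|_2^2\le E^2\|h\|_{1/\rho}^2 .
$$

For the second claim, take $p=p_x$ and a point $q\in\mathbb M$ within distance $\varepsilon$ of it.

(ii) Let $L=1/((1-\delta^*)b)$. By (D) and (1), for every $x$ and almost every $y$,

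$$
\frac{p_x(y)}{L}\le b\sum_i c_i(x)\,p_{A_i}(y)\le\sum_i b_i\,p_{A_i}(y)
=\int\rho(z)\big(1-\delta(z,y)\big)p_z(y)\,dz<\rho(y). \tag{3}
$$

So $p/\rho$ and $q/\rho$ both take values in $[0,L)$, and $|h/\rho|<L$ almost everywhere.

Since $\mathcal T$ preserves the range of $\Pi$, identity (2) shows that $\mu(\Pi h)$ is orthogonal to $\mu(h-\Pi h)$. Together with (R), this gives

$$
\|\mu(h)\|_{\mathbb H}^2\ge\|\mu(\Pi h)\|_{\mathbb H}^2=\langle\mathcal T\Pi h,\Pi h\rangle\ge\lambda_m\|\Pi h\|_2^2\ge\frac{\lambda_m}{c^*}\|h\|_2^2 . \tag{4}
$$

By the Cauchy–Schwarz inequality,

$$
\|h\|_{1/\rho}^2=\langle h/\rho,\,h\rangle<L\,|\mathbb X|^{1/2}\,\|h\|_2\le K\,\|\mu(h)\|_{\mathbb H}. \tag{5}
$$

(iii) The map is injective because $k$ is characteristic, and continuous by (i). A continuous injection from a compact space into $\mathbb H$ is a homeomorphism onto its image. Under (R) and (D), the inverse is Hölder continuous by (5). ∎

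**Remark 3.2** (Comparison with the original proof).

1. The orthogonality in (4) involves only $m+1$ eigenfunctions. It makes Mercer's theorem and the completeness theorem [1, Theorems 3.2 and 3.7] unnecessary, along with the series computations of [1, Lemmas 3.8 and 3.12].
2. The right half of (3) is [1, (24)], and the bound $p_x<L\rho$ is implicit in the proof of [1, Lemma 3.13]. There it is integrated into a norm estimate, and differences are treated by analogy in [1, Lemma 3.14]. The analogy needs care, because $\delta(x,y)$ depends on $x$. Kept in pointwise form, the bound passes to differences by positivity, and (5) replaces both lemmas.
3. We do not use reversibility, the Mercer condition [1, (15)], or the inequality $\sum_i c_i\le1$. We need (R) at one index, whereas [1] assumes it at every index.

**Remark 3.3** (Two corrections). Inequality (28) of [1] is printed with $\sqrt{\lambda_m/c^*}$ in place of $\sqrt{c^*/\lambda_m}$. The estimates preceding it give exactly our constant $K/C$, and the printed version is false (Section 4.1).

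The proof of [1, Corollary 3.9] infers the manifold property from continuity and injectivity, which yields the first assertion of (iii). For the norm topology of $\mathbb H$, some further hypothesis is necessary (Section 4.2).

### 3.2 Embedding without the regularity requirement

For reversible processes, as considered in [1], assumption (R) can be dropped if no explicit constant is wanted.

**Proposition 3.4.** *Let the process be reversible, let (D) hold, and let $k$ be characteristic. Then $\mu$ is a homeomorphism from $\widetilde{\mathbb M}$ onto its image in $\mathbb H$. For every $C>0$ there is a constant $K_C<\infty$ such that*

$$
\|p-q\|_{1/\rho}\le K_C\,\|\mu(p)-\mu(q)\|_{\mathbb H}
$$

*for all $p,q\in\widetilde{\mathbb M}$ with $\|p-q\|_{1/\rho}\ge C$.*

The proof is given in Appendix A.

## 4 Illustrative examples

Both examples use the same model. Let $\rho$ be uniform, and partition $\mathbb X$ into cells $A_j$ of positive measure and a possibly empty null set $A_\infty$. Put $u_j=\mathbf 1_{A_j}/|A_j|$ and $u_\infty=\rho$, and define

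$$
p_x^t=e^{-t}u_j+(1-e^{-t})\rho\qquad\text{for }x\in A_j,\ t>0. \tag{6}
$$

The transition operator is $e^{-t}Q+(1-e^{-t})R$, where $Q$ resamples from $u_j$ and $R$ resamples from $\rho$. Since $Q^2=Q$ and $QR=RQ=R^2=R$, these operators form a Markov semigroup. It is reversible, and $\rho$ is its only invariant density. We take $\mathbb M=\widetilde{\mathbb M}$.

### 4.1 The contraction constant

Let $\mathbb X=A_1\cup A_2$ with $A_1=[0,1]$ and $A_2=[2,3]$. Then $\mathbb M$ consists of two densities $p_{A_1}$ and $p_{A_2}$, with difference $h=e^{-\tau}(\mathbf 1_{A_1}-\mathbf 1_{A_2})$. For any constant $\delta=\delta^*\in(0,1)$, assumption (D) holds with $c_i=(1-\delta^*)\mathbf 1_{A_i}$ and $b=(1-\delta^*)/2$.

For $s>0$, let

$$
k(x,y)=s\sum_{j\ge0}2^{-j}\cos(j\pi x)\cos(j\pi y)
$$

when $x$ and $y$ lie in the same cell, and $k(x,y)=0$ otherwise. This kernel is characteristic, because cosine coefficients determine an integrable function on each cell. Its leading eigenfunctions are $\mathbf 1_{A_1}$ and $\mathbf 1_{A_2}$, with $\lambda_0=\lambda_1=s$. Hence (R) holds with $m=1$ and $c^*=1$, and

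$$
\|h\|_{1/\rho}^2=4e^{-2\tau},\qquad K\,\|\mu(h)\|_{\mathbb H}=\frac{4e^{-\tau}}{(1-\delta^*)^2}.
$$

The ratio of these quantities tends to $1$ as $\tau,\delta^*\to0$. So $K$ cannot be multiplied by any universal factor smaller than $1$.

With the fraction as printed in [1, (28)], the second quantity acquires a factor $s$. That inequality therefore fails for $C=\|h\|_{1/\rho}$ and small $s$.

### 4.2 The topology of the embedded manifold

Let $\mathbb X=[0,1]$, and let $k$ be any continuous characteristic kernel. Divide the binary digits of $x$ into consecutive blocks of lengths $1,2,3,\dots$. Put $x\in A_j$ if the $j$-th block is the last one consisting only of zeros. Put $x\in A_0$ if there is no such block, and $x\in A_\infty$ if there are infinitely many.

Under Lebesgue measure the blocks are independent, and the $j$-th is zero with probability $2^{-j}$. Thus $A_\infty$ is a null set containing $0$, and $0<|A_j|\le\frac12$ for finite $j$. It follows that

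$$
\|u_i-u_j\|_{1/\rho}\ge\|u_i-u_j\|_{L^1}\ge1\qquad\text{for } 0\le i<j\le\infty .
$$

By (6), $\mathbb M$ is countable and discrete, so it is a $0$-dimensional manifold.

The cell $A_j$ is independent of the first $j-1$ blocks. Hence $u_j$ and $\rho$ give the same mass to each dyadic interval of length $2^{-j(j-1)/2}$. The map $x\mapsto k(x,\cdot)$ is uniformly continuous into $\mathbb H$, so $\mu(u_j)\to\mu(\rho)=\mu(u_\infty)$. Therefore $\mu(\mathbb M)$ is not discrete in $\mathbb H$.

For an example with $r\ge1$, add an independent Brownian motion on $[0,1]^r$ with periodic boundary conditions. Now $\mathbb M$ is a countable union of $r$-tori at mutual distances at least $e^{-\tau}$, and the same limit shows that $\mu^{-1}$ is discontinuous. By invariance of domain, a continuous bijection between $r$-manifolds is a homeomorphism. So $\mu(\mathbb M)$ is not an $r$-manifold in the norm topology.

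## 5 Conclusion and future work

The contraction bound of [1] follows from two facts: the transition densities are dominated by a multiple of $\rho$, and the embedding keeps the leading eigenspaces orthogonal to their complement. The expansion bound is an operator norm estimate, and the two bounds together preserve the topology of $\mathbb M$.

The constant in Proposition 3.4 comes from compactness and is not explicit. Estimating it from the dominant eigenpairs of the transfer operator would give a quantitative bound free of (R).

## A Proof of the qualitative bound

*Proof of Proposition 3.4.* We use the standard compactness argument for semigroups with a bounded kernel; compare [6, Section 2.1]. Let $\mathcal P^tu=\int u(x)\,p_x^t\,dx$ and $S=\mathcal P^{\tau/4}$. By reversibility, $S$ is a self-adjoint contraction on $L^2_{1/\rho}$.

Inequality (3) does not use (R). It bounds the squared Hilbert–Schmidt norm of $S^4$:

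$$
\iint\frac{\rho(x)\,p_x(y)^2}{\rho(y)}\,dy\,dx\le L .
$$

Thus $S^4$ is compact. A bounded operator $B$ is compact whenever $B^*B$ is, so $S^2$ and then $S$ are compact.

Let $u$ be a probability density, and put $u_N=\min(u,N\rho)\in L^2_{1/\rho}$. By (3), $S^4u_N\le L\rho$, and hence

$$
\|S^2u_N\|_{1/\rho}^2=\int u_N\,\frac{S^4u_N}{\rho}\le L .
$$

Monotone convergence gives $\|S^2u\|_{1/\rho}^2\le L$. Since $p_x=S\big(S^2p_x^{\tau/4}\big)$, the set $\widetilde{\mathbb M}$ lies in the image of a ball under $S$. Its closure $\mathbb K$ in $L^2_{1/\rho}$ is therefore compact.

Because $\|\cdot\|_{L^1}\le\|\cdot\|_{1/\rho}$, the set $\mathbb K$ consists of probability densities. So $\mu$ is injective on $\mathbb K$. It is continuous by the estimate in Theorem 3.1(i), which does not use reducibility, and is therefore a homeomorphism onto $\mu(\mathbb K)$.

Finally, the ratio $\|p-q\|_{1/\rho}/\|\mu(p)-\mu(q)\|_{\mathbb H}$ is continuous on the compact set $\{(p,q)\in\mathbb K^2\mid\|p-q\|_{1/\rho}\ge C\}$, and hence bounded there. ∎
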